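# Balanced-Cut Method for Eliciting Linear Utility Functions with Binary Profiles: Optimal Convergence, Resolution Limit and Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choice-based conjoint analysis learns a decision maker's partworths from comparisons of products that either have or lack each of $n$ features. The recent linear convergence guarantee for polyhedral elicitation requires products with arbitrary real attribute values. We determine what remains possible with binary profiles. For random partworths, we give a method that reaches accuracy $\varepsilon$ with $O(n\log(1/\varepsilon))$ comparisons, even under response errors, down to $\varepsilon=3^{-n+o(n)}$. Both the order of the query count and this resolution limit are optimal. Queries can be designed in polynomial time down to $\varepsilon=2^{-\Theta(\log^2n)}$. We then prove that polynomial-time elicitation and average-case number balancing reduce to each other. As a consequence, no polynomial-time method reaches accuracy $2^{-n^a}$ for any $a>0$, unless worst-case lattice problems can be approximated efficiently. Linear convergence with binary profiles is therefore possible, but under a standard assumption it cannot be sustained by any efficient questionnaire.

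**Keywords.** Polyhedral method, conjoint analysis, binary profiles, choice balance, number balancing, lattice problems

## 1 Introduction

In adaptive conjoint analysis, a modeler shows a decision maker (DM) pairs of products and uses each answer to design the next pair. The polyhedral method of Toubia, Hauser and Simester (2004) records the answers as cuts of a polyhedron of partworth vectors. It seeks *choice balance*, meaning that the two products have nearly equal utility at the center of the polyhedron. Later variants allow response errors (Toubia, Hauser and Garcia, 2007; Bertsimas and O'Hair, 2013; Sauré and Vielma, 2019) or nonlinear utilities (Zhang et al., 2025).

Wei, Liu and Xu (2026) point out that the polyhedral method lacks a convergence theory. Their coordinate-wise polyhedral method (CPM) prescribes a cut and then solves for two products that realize it. It converges linearly, using $O(n^2\log(1/\varepsilon))$ queries. The resulting products have arbitrary real attribute values, as do the active queries of Ge, Juba and Vorobeychik (2024). The original polyhedral method, however, was designed for *binary* profiles. Only finitely many cuts then exist, and a prescribed cut is almost never among them. This raises the question of how far, and at what computational cost, linear convergence is possible in the original setting.

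Results on discrete comparisons do not answer this question. Chevyrev, Searles and Slinko (2013) construct additive rankings of $\{0,1\}^n$ whose polyhedra have exponentially many facets. Kane, Lovett and Moran (2019) locate a point among all hyperplanes with normals in $\{-1,0,1\}^n$ using $O(n^2\log n)$ queries, but these queries need coefficients $\pm2$. Jamieson and Nowak (2011) bound the average number of comparisons for a uniformly chosen ranking of items in general position. None of these gives a rate of convergence for the partworths.

Our contributions are as follows.

- **Optimal linear convergence.** We propose a balanced-cut method (BCM), which prescribes a distribution of feasible cuts. It needs $O(n\log(1/\varepsilon))$ queries, a factor $n$ fewer than the CPM bound, and tolerates response errors. With correct answers, the entire ambiguity polyhedron contracts.

- **The resolution limit.** For random partworths, linear convergence continues down to $3^{-n+o(n)}$. No method, with any number of queries, can improve the base $3$.

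- **Equivalence with number balancing.** Any algorithm for balancing random numbers can be turned into a questionnaire. Conversely, any accurate questionnaire balances random numbers. This gives a polynomial-time method down to accuracy $2^{-\Theta(\log^2n)}$.

- **A computational barrier.** Under the standard worst-case lattice assumption, every polynomial-time method stops far short of the resolution limit. This includes every polynomial-time implementation of the methods above with binary profiles.

Several tools are borrowed. The update of the center is an active perceptron step (Dasgupta, Kalai and Monteleoni, 2009; Yan and Zhang, 2017). Fourier and second-moment estimates for signed sums appear in Borgs, Chayes and Pittel (2001), and our arithmetic condition is a variant of the essential least common denominator of Rudelson and Vershynin (2008). Hiding information from a solver by smoothing its input follows Ajtai (1996) and Micciancio and Regev (2007). Differencing is due to Karmarkar and Karp (1982). Links between number balancing and lattices are due to Hoberg et al. (2017) and Vafa and Vaikuntanathan (2025). The main new difficulty is that the center depends on the partworths through all previous answers. Informative balanced cuts must therefore be shown to exist at *every* nearby center simultaneously.

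Section 2 states the model and the main theorem. Section 3 presents BCM, Section 4 designs its queries in polynomial time, and Section 5 gives the lower bounds. Section 6 concludes. Proofs are in the appendix.

We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, $c_B$ for the restriction of $c$ to an index set $B$, and $\log$ for the binary logarithm. Throughout, $n$ is sufficiently large, and $o(1)$ refers to $n\to\infty$ with the error rate $p$ fixed.

## 2 Linear utility function and preference elicitation with binary profiles

### 2.1 The model

A product is a vector $x\in\{0,1\}^n$ with utility $v^*\cdot x$. We normalize the partworths to have mean one and use the initial polyhedron
$$\mathcal P^0=\{v\in[0,3]^n:\ \mathbf 1\cdot v=n\}.$$
A query $(x^A,x^B)$ is described by $\Delta=x^A-x^B\in\{-1,0,1\}^n$, and every such $\Delta$ occurs. We allow the uninformative query $\Delta=0$. An answer $s\in\{-1,1\}$ is correct if $s\,(v^*\cdot\Delta)\ge0$.

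**Assumption 1.** Given the history and the current query, the answer is wrong with probability at most $p<1/2$.

**Assumption 2.** We have $v^*=nw/(\mathbf 1\cdot w)$, where $w_1,\dots,w_n$ are independent and uniform on $[0,1]$.

Assumption 1 is in force throughout. Assumption 2 is used only where stated.

An estimate $\hat v$ has *accuracy* $\varepsilon\in(0,1/2]$ if $\|\hat v-v^*\|\le\varepsilon\sqrt n$. When $p=0$, the ambiguity polyhedron after $k$ queries is
$$\mathcal P^k=\{v\in\mathcal P^0:\ s_j\,(v\cdot\Delta^j)\ge0\text{ for }0\le j<k\}.$$

### 2.2 The main result

**Theorem 2.1.** *Let Assumption 2 hold. Probabilities refer to the partworths, the method and the answers.*

1. *If $\varepsilon\ge3^{-n+n^{4/5}}$, some method attains accuracy $\varepsilon$ with probability $1-o(1)$ after $O\big((1-2p)^{-2}n\log(1/\varepsilon)\big)$ queries. If $p=0$, then $O(n\log n)$ further queries give $\operatorname{diam}\mathcal P^k\le\varepsilon\sqrt n$ with probability $1-o(1)$.*
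2. *There is an absolute constant $c_0>0$ such that, for $\varepsilon\ge2^{-c_0\log^2n}$, the method can be chosen to run in polynomial time.*
3. *Even with correct answers, success probability $2/3$ requires $(n-1)\log(1/\varepsilon)-O(n)$ queries. If $\varepsilon\le3^{-n}/n$, every method has success probability $o(1)$.*
4. *Suppose that, for some $a>0$, a polynomial-time method attains accuracy $2^{-n^a}$ with probability $2/3$ from correct answers. Then the shortest independent vectors problem (SIVP) can be approximated within a polynomial factor, on every lattice, in randomized polynomial time.*

Part 1 is proved in Section 3, part 2 in Section 4, and parts 3 and 4 in Section 5. For upper bounds, running time counts arithmetic operations and draws from explicit univariate distributions. The consequences for lattice problems concern ordinary randomized algorithms.

## 3 BCM for linear utility function

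### 3.1 Balanced cuts and the BCM algorithm

The first condition below expresses choice balance. The other two replace the orthogonality of the cuts in CPM.

**Definition 3.1 (Balanced cuts).** A random query $\Delta$ is *$\beta$-balanced* at a center $c\in\mathcal P^0$ and radius $\rho$ if

- (B1) $\mathbb E|c\cdot\Delta|\le5n^{-1/5}\rho$;
- (B2) $\mathbb E[1-\cos(h\cdot\Delta)]\ge\beta$ for every unit vector $h\perp\mathbf 1$;
- (B3) $\mathbb E(h\cdot\Delta)^2\le n^{4/5}$ for every unit vector $h$.

A *design* assigns a distribution of queries to each $(c,\rho)$. It is *$(\beta,\varepsilon)$-valid for $v$* if it is $\beta$-balanced whenever
$$c\in\mathcal P^0,\qquad \varepsilon\sqrt n/8\le\rho\le2\sqrt n,\qquad\|c-v\|\le\rho.\tag{1}$$

---

**Algorithm 1** BCM with binary profiles

**Input:** a design and parameters $\beta,\varepsilon,p$.

**Step 1.** Set $c^0=\mathbf 1$, $b=(1-2p)\beta/4$, $K=\lceil5nb^{-2}\ln(16/\varepsilon)\rceil$ and
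$$\rho_k=\max\Big\{2\sqrt n\,\big(1+\tfrac{b^2}{2n}\big)^{-k/2},\ \varepsilon\sqrt n/8\Big\},\qquad\gamma_k=b\rho_k/n.$$

**Step 2.** For $k=0,\dots,K-1$, draw $\Delta^k$ from the design at $(c^k,\rho_k)$ and observe $s_k$. Let $c^{k+1}$ be the Euclidean projection of $c^k+\gamma_ks_k\Delta^k$ onto $\mathcal P^0$.

**Step 3.** If $p=0$ and a small polyhedron is required, continue for $L=\lceil nb^{-2}\ln(3n)\rceil$ more iterations.

**Output:** $c^K$ and, after Step 3, $\mathcal P^{K+L}$.

---

**Theorem 3.1 (Convergence of Algorithm 1).** *Let $v^*\in\mathcal P^0$, $\varepsilon\ge3^{-n}$ and $n^{-1/20}/60\le\beta\le1$. Suppose the design is $(\beta,\varepsilon)$-valid for $v^*$. With probability $1-o(1)$, we have $\|c^k-v^*\|\le\rho_k$ at every iteration, so that $c^K$ has accuracy $\varepsilon$. If $p=0$, then also $\operatorname{diam}\mathcal P^{K+L}\le\varepsilon\sqrt n$ with probability $1-o(1)$.*

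### 3.2 Design of queries

Whether balanced cuts exist depends on the arithmetic of the partworths.

**Definition 3.2 (Denominator).** For $v\in\mathcal P^0$, let
$$D(v)=\inf\Big\{t\ge1:\ \sum_i\sin^2(tv_i/2)\le n/100\Big\}.$$

**Lemma 3.1.** *Under Assumption 2, with probability $1-o(1)$, we have $v^*=\lambda w\in\mathcal P^0$ with $\lambda\in[1,3]$, and $D(v^*)\ge e^{n/300}$.*

We use the Jackson density
$$J(y)=\frac3{8\pi}\Big(\frac{\sin(y/4)}{y/4}\Big)^4,$$
which has variance $12$. From now on, $\tau=n^{-1/4}\rho$. Consider the design
$$\mathbb P(\Delta=x)\ \propto\ J(c\cdot x/\tau),\qquad x\in\{-1,0,1\}^n.\tag{2}$$

**Theorem 3.2 (Design of queries).** *The design (2) is $(1/10,\varepsilon)$-valid*

1. *for every $v\in\mathcal P^0$, if $\varepsilon\ge\max\{1/D(v),e^{-n/300}\}$;*
2. *for $v^*$ with probability $1-o(1)$, if Assumption 2 holds and $\varepsilon\ge3^{-n+n^{4/5}}$.*

Theorems 3.1 and 3.2 prove part 1 of Theorem 2.1.

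**Remark 3.1.** A condition on $D(v)$ is necessary. Let $v\in\mathcal P^0$ have $0<v_1,v_2<3$ and $qv\in\mathbb Z^n$ for a positive integer $q$. Every $v\cdot\Delta$ is a multiple of $1/q$. Hence the vectors $v+(\theta,-\theta,0,\dots,0)$ with $0<\theta<1/(2q)$ rank all products identically. Their denominators are at most $2\pi q$, and no method attains accuracy $o(1/(q\sqrt n))$ for all of them.

## 4 Query generation in polynomial time

Sampling directly from (2) may take exponential time. We now generate queries from any procedure that finds small signed sums.

**Definition 4.1 (Balancing rule).** A *balancing rule of precision $\delta$* is a possibly randomized map $S:\mathbb R^m\to\{-1,0,1\}^m$ with $|S(y)\cdot y|\le\delta$ for all $y$. It may return $0$. Its *yield* is $\alpha=\mathbb E\|S(G)\|^2/m$, where $G$ is standard Gaussian in $\mathbb R^m$.

Applying a rule to $c$ itself is not enough, because it might always return queries orthogonal to the error $v^*-c$. We therefore show it only the noisy values of random bundles of attributes.

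---

**Algorithm 2** Query generation from a balancing rule

**Input:** $(c,\rho)$ and a rule $S$ in dimension $m=\lfloor n^{1/20}\rfloor$.

**Step 1.** Assign the attributes independently and uniformly to blocks $B_1,\dots,B_m$. Independently draw $x$ uniformly from $\{-1,0,1\}^n$ and $g_1,\dots,g_m$ from $J$.

**Step 2.** Set $y_j=c_{B_j}\cdot x_{B_j}+\tau g_j$ and $\nu^2=2\|c\|^2/(3m)$. Compute $\sigma=S(y/\nu)$.

**Output:** $\Delta_i=\sigma_jx_i$ for $i\in B_j$.

---

**Theorem 4.1 (Validity of Algorithm 2).** *Let $S$ have precision $\delta$ and yield $\alpha\ge1/(3m)$. For every $v\in\mathcal P^0$ and every*
$$\varepsilon\ge\max\{n\delta,\ e^{-\sqrt n},\ 1/D(v)\},$$
*Algorithm 2 is $(\alpha/20,\varepsilon)$-valid for $v$.*

The next lemma is a simple form of Karmarkar–Karp differencing.

**Lemma 4.1.** *For large $m$ and $l=\lfloor\log_4(m/2)\rfloor$, there is a polynomial-time balancing rule with precision $m^22^{-l(l-1)}$ and yield at least $2/5$.*

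Since $l=(\log n)/40-O(1)$, Theorems 3.1 and 4.1 with $\beta=1/50$ give the following.

**Corollary 4.1.** *Let $c_0=1/2000$. For every $v^*\in\mathcal P^0$ and $\varepsilon\ge\max\{2^{-c_0\log^2n},1/D(v^*)\}$, BCM achieves the guarantees in part 1 of Theorem 2.1 in polynomial time.*

Together with Lemma 3.1, this proves part 2 of Theorem 2.1.

## 5 Limits of elicitation with binary profiles

In this section Assumption 2 holds. For the lower bounds, all answers are correct and ties are answered by $+1$.

### 5.1 Number of queries and resolution

The second part of the next proposition shows that choice balance is necessary for accuracy, however the queries are designed.

**Proposition 5.1.**

1. *A method with at most $T$ queries attains accuracy $\varepsilon$ with probability at most $2^T(3\sqrt n/\varepsilon)(9\varepsilon)^n$.*
2. *Let $0<\delta\le1$. The probability that a method attains accuracy $\varepsilon$ without asking any $\Delta\ne0$ with $|w\cdot\Delta|\le\delta$ is at most $4\varepsilon\sqrt n/\delta+1/(n-1)!$.*

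For each $\Delta\ne0$, the variable $w\cdot\Delta$ has density at most one. A query as in part 2 therefore exists with probability at most $2\delta\,3^n$. Taking $\delta=3^{-n}n^{-1/4}$ completes the proof of part 3 of Theorem 2.1.

### 5.2 Equivalence with number balancing

An algorithm *balances $m$ random numbers to precision $\delta(m)$* if, given $w$ uniform on $[0,1]^m$, it finds with probability at least $1/2$ a nonzero $\sigma\in\{-1,0,1\}^m$ with $|\sigma\cdot w|\le\delta(m)$.

**Theorem 5.1 (Equivalence).**

1. *A polynomial-time method attaining accuracy $\varepsilon(n)$ with probability $2/3$ yields a polynomial-time algorithm that balances $n$ random numbers to precision $90\sqrt n\,\varepsilon(n)$.*
2. *A polynomial-time algorithm that balances random numbers to precision $\delta(\cdot)$ yields a polynomial-time method that attains, with probability $1-o(1)$, any accuracy $\varepsilon\ge\max\{n\,\delta(\lfloor n^{1/20}/5\rfloor),e^{-\sqrt n}\}$.*

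Consequently the two problems have the same critical exponent
$$a^*=\sup\{a:\ 2^{-(\log n)^a}\text{ is attainable in polynomial time}\},$$
and $a^*\ge2$. An efficient questionnaire with any exponent above $2$ would improve on the Karmarkar–Karp bound.

### 5.3 The computational barrier

Let $d\le n$ and let $q\in[n^3,2n^3]$ be prime. In the *short integer solution* problem $\mathrm{SIS}(d,n,q)$, one is given a uniformly random $A\in\mathbb Z_q^{d\times(n+d)}$. The task is to find a nonzero integer vector $z$ with $Az\equiv0\pmod q$ and $\|z\|\le n^2$.

**Theorem 5.2.** *A polynomial-time method attaining accuracy $n^{-4d}$ with probability $2/3$ yields an algorithm that solves $\mathrm{SIS}(d,n,q)$ with probability at least $1/3$ in time polynomial in $n$.*

We use the following form of Ajtai's theorem (Micciancio and Regev, 2007; Gentry, Peikert and Vaikuntanathan, 2008). Consider SIS with $d$ rows, polynomially many columns, a polynomial norm bound $R$, and a polynomial prime modulus $q\ge R\cdot\omega(\sqrt{d\log d})$. If it can be solved in polynomial time with non-negligible probability, then SIVP can be approximated within $R\cdot\tilde O(\sqrt d)$ on every $d$-dimensional lattice in randomized polynomial time.

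Given $a>0$, take $n=d^{\lceil2/a\rceil+1}$. Then $2^{-n^a}\le2^{-d^2}\le n^{-4d}$ for large $d$. Applying the cited theorem with $R=n^2$ proves part 4 of Theorem 2.1.

**Remark 5.1.** If accuracy $2^{-(\log n)^a}$ is attainable for some $a>3$, put $\theta=1/(a-1)<1/2$ and $\log n=\lceil(4d)^\theta\rceil$. Theorem 5.2 then solves $\mathrm{SIS}(d,n,q)$ in time $2^{O(d^\theta)}$. Under the stronger assumption that this is impossible for every $\theta<1/2$, we obtain $2\le a^*\le3$. Vafa and Vaikuntanathan (2025) obtain the same exponent $3$ for number partitioning from a subexponential worst-case lattice assumption.

## 6 Concluding remarks

With binary profiles, the number of questions does not obstruct linear convergence: $O(n)$ comparisons halve the error, almost until the products can no longer distinguish nearby partworths. The obstacle is the computation of balanced questions. One attribute that varies continuously over a wide enough range removes both limits, since every other partworth can then be found by bisection against it. The real-valued profiles of CPM thus change the complexity of the problem.

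Several questions remain. First, our results are asymptotic, and the constants are not intended for practical values of $n$. Second, the computational barrier is conditional, and determining $a^*$ is equivalent to an open problem on number balancing. Third, our lower bounds apply to the analytic-center and knapsack rule of Toubia, Hauser and Simester, but we do not prove that this particular rule converges. Finally, it would be useful to find the corresponding limits for nonlinear utilities when lotteries may use only coarse probabilities.

## A Appendix: proofs

The letter $C$ denotes absolute constants. For $c\in\mathcal P^0$ and a unit vector $h\perp\mathbf 1$,
$$n\le\|c\|^2\le3n,\qquad(c\cdot h)^2\le\|c-\mathbf 1\|^2=\|c\|^2-n\le\tfrac23\|c\|^2.\tag{3}$$
Under (1), we also have $\varepsilon<\tau\le2n^{1/4}$.

### A.1 Proof of Theorem 3.1

Projection is nonexpansive and $\|\Delta^k\|^2\le n$. Hence, for every $v\in\mathcal P^0$,
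$$\|c^{k+1}-v\|^2\le\|c^k-v\|^2-2\gamma_ks_k(v-c^k)\cdot\Delta^k+\gamma_k^2n.\tag{4}$$

**The center.** Put $Y_k=\|c^k-v^*\|^2/\rho_k^2$. By (3), $Y_0\le1/2$. Suppose $Y_k\le1$. Then
$$\|c^{k+1}-v^*\|^2\le(1+b/\sqrt n)^2\rho_k^2\le\tfrac32\rho_k^2.$$
Since $\rho_k^2/\rho_{k+1}^2\le1+b^2/(2n)$, inequality (4) gives $Y_{k+1}\le Y_k+X_k$, where
$$X_k=-\frac{2b}{n\rho_k}\,s_k(v^*-c^k)\cdot\Delta^k+\frac{7b^2}{4n}.$$
Condition on the history before query $k$. We have $|X_k|\le3b/\sqrt n$, and (B3) gives $\mathbb EX_k^2\le9b^2n^{-6/5}$.

If $Y_k\ge1/4$, then (B2) and $|t|\ge1-\cos t$ give $\mathbb E|(v^*-c^k)\cdot\Delta^k|\ge\beta\rho_k/2$. By Assumption 1 and (B1),
$$\begin{aligned}\mathbb E\,s_k(v^*-c^k)\cdot\Delta^k&\ge(1-2p)\,\mathbb E|v^*\cdot\Delta^k|-\mathbb E|c^k\cdot\Delta^k|\\&\ge(2b-10n^{-1/5})\rho_k\ \ge\ b\rho_k.\end{aligned}$$
Thus $\mathbb EX_k\le-b^2/(4n)$. For $\theta=n^{1/10}$ we have $|\theta X_k|\le1$, so
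$$\mathbb Ee^{\theta X_k}\le1+\theta\,\mathbb EX_k+\theta^2\,\mathbb EX_k^2\le1.$$
If instead $Y_k<1/4$, then $Y_{k+1}\le1/2$.

Stop the process when $Y_k$ first exceeds $1$. In either case above, the expectation of $e^{\theta Y_k}$ increases by at most $e^{\theta/2}$ per step. By Markov's inequality, the probability of stopping is at most $(K+L+1)e^{-\theta/2}$. This is $o(1)$ because $K+L$ is polynomial in $n$. Finally, $\rho_k=\varepsilon\sqrt n/8$ for $k\ge K$.

**The polyhedron.** Let $p=0$, so that $\beta=4b$. Write $\rho=\rho_K$ and $\gamma=\gamma_K$. All sums below range over $K\le k<K+L$, and we apply concentration bounds only up to the stopping time.

Take a $1/n$-net of the unit sphere of $\mathbf 1^\perp$ with at most $(3n)^n$ points. For each net point $h$, (B2) and the Azuma–Hoeffding inequality give $\sum(1-\cos(h\cdot\Delta^k))\ge2bL$, except with probability $e^{-2b^2L}\le(3n)^{-2n}$. Combining this with (B1) and Markov's inequality, with probability $1-o(1)$,
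$$\sum|h\cdot\Delta^k|\ge2bL-\frac L{\sqrt n}\ge bL\quad\text{for all unit }h\perp\mathbf 1,\qquad\sum|c^k\cdot\Delta^k|\le\frac{b\rho L}2.$$

Let $v=v^*+Rh\in\mathcal P^{K+L}$, with $\|h\|=1$ and $R\ge\rho$. Both $v$ and $v^*$ agree with every answer, so
$$s_k(v+v^*)\cdot\Delta^k=|v\cdot\Delta^k|+|v^*\cdot\Delta^k|\ge R|h\cdot\Delta^k|.$$
Add (4) for $v$ and for $v^*$, and sum over $k$. Since $R-\rho\le\|c^k-v\|\le R+\rho$,
$$2\gamma RbL\le4R\rho+\rho^2+2\gamma b\rho L+2L\gamma^2n.$$
Dividing by $2\gamma bL$ gives
$$R\le\frac{5Rn}{2b^2L}+2\rho\le\frac R2+2\rho.$$
Hence $R\le4\rho$, and the diameter is at most $8\rho=\varepsilon\sqrt n$. ∎

### A.2 Proof of Lemma 3.1

With probability $1-o(1)$, we have $\mathbf 1\cdot w\ge n/3$. Then $\lambda\in[1,3]$ and $v^*\in\mathcal P^0$.

Let $F(u)=n^{-1}\sum_i\sin^2(uw_i/2)$. For $u\ge1$,
$$\mathbb EF(u)=\tfrac12\big(1-\tfrac{\sin u}u\big)>0.079.$$
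Hoeffding's inequality gives $\mathbb P(F(u)\le0.03)\le e^{-n/210}$. The function $F$ is $1/2$-Lipschitz. A union bound over a grid of spacing $1/50$ therefore shows that $F>0.01$ on $[1,3e^{n/300}]$ with probability $1-o(1)$. Substitute $u=\lambda t$. ∎

### A.3 Three Fourier estimates

Let $\phi(t)=(1+2\cos t)/3$, the characteristic function of the uniform distribution on $\{-1,0,1\}$. Put $\Phi_B(z)=\prod_{i\in B}\phi(z_i)$, and omit $B$ when it contains all attributes.

Let $J_0=J$ and $J_1(y)=y^2J(y)/12$. Both are probability densities. The characteristic function of $J_0$ is
$$\kappa_0(t)=\begin{cases}1-6t^2+6|t|^3,&|t|\le1/2,\\2(1-|t|)_+^3,&|t|\ge1/2,\end{cases}$$
and that of $J_1$ is $\kappa_1=-\kappa_0''/12$. Both are $3$-Lipschitz and vanish for $|t|\ge1$.

In this subsection, $\kappa\in\{\kappa_0,\kappa_1\}$, $v\in\mathcal P^0$, the pair $(c,\rho)$ satisfies (1), and $h\in\mathbb R^n$ has $\|h\|\le1$.

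**Lemma A.1 (Low frequencies).** *Suppose $N=\|c_B\|>0$. Put*
$$A=\Phi_B(h)\,e^{(c_B\cdot h_B)^2/(3N^2)},\qquad\Gamma(t)=A\,e^{-(Nt+c_B\cdot h_B/N)^2/3}.$$
*Then $0<A\le\exp\big(-\frac13[\|h_B\|^2-(c_B\cdot h_B)^2/N^2]\big)$, and*
$$\int_{\mathbb R}\big|1_{\{|t|\le1/3\}}\Phi_B(tc+h)\kappa(\tau t)-\Gamma(t)\big|\,dt\le Cn^{1/4}/N^2.$$

*Proof.* On $[-2,2]$, let $\psi(t)=\ln\phi(t)+t^2/3$. The product formula
$$\phi(t)=\frac{\sin(3t/2)}{3\sin(t/2)}=\prod_{j\ge1,\ 3\nmid j}\Big(1-\frac{9t^2}{4\pi^2j^2}\Big)$$
shows that $\psi\le0$ and $|\psi'(t)|\le Ct^2$ there. In particular $\Phi_B(h)\le e^{-\|h_B\|^2/3}$, which bounds $A$.

Let $E(t)=e^{-\|tc_B+h_B\|^2/3}\le e^{-(N|t|-1)_+^2/3}$. Then $\Gamma(t)=E(t)\exp\sum_{i\in B}\psi(h_i)$. For $|t|\le1/3$ we have $|tc_i+h_i|\le2$, so
$$\Phi_B(tc+h)=E(t)\exp\sum_{i\in B}\psi(tc_i+h_i).$$
The two sums are nonpositive and differ by at most
$$C\sum_{i\in B}|tc_i|(t^2c_i^2+h_i^2)\le C|t|(1+t^2N^2).$$
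Also $|\kappa(\tau t)-1|\le3\tau|t|$. For $|t|>1/3$, we have $\Gamma(t)\le3|t|E(t)$. The integrand is thus everywhere at most $C(1+\tau)|t|(1+t^2N^2)E(t)$, whose integral is at most $C(1+\tau)/N^2$. ∎

**Lemma A.2 (Frequencies below the denominator).** *If $1/3\le|t|\le1/\tau$ and $|t|<D(v)$, then*
$$\sum_i\big(1-|\phi(tc_i+h_i)|\big)\ge n/200.$$
*In particular, $|\Phi(tc+h)|\le e^{-n/200}$.*

*Proof.* Apply the sine coordinatewise. We have $\|\sin(tv/2)\|\ge\sqrt n/10$. For $|t|\ge1$ this is the definition of $D(v)$. For $1/3\le|t|\le1$ it follows from $|\sin(tv_i/2)|\ge|t|v_i/\pi$ and (3).

Since $\|tc+h-tv\|\le n^{1/4}+1$, we obtain $\|\sin((tc+h)/2)\|\ge\sqrt n/11$. Now use $1-|\phi(u)|\ge\frac23\sin^2(u/2)$. ∎

To reach the resolution limit, we must also use cancellation in the Fourier integral.

**Lemma A.3 (Frequencies up to the resolution limit).** *Let Assumption 2 hold, let $v=v^*$, and let $\varepsilon\ge3^{-n+n^{4/5}}$. With probability $1-o(1)$, simultaneously for all $c,\rho,h,\kappa$ as above,*
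$$\Big|\int_{|t|\ge1/3}\Phi(tc+h)\kappa(\tau t)\,dt\Big|\le\frac1n.\tag{5}$$

*Proof.* Put $U=3^{n+1-n^{4/5}}$ and $R=n^{1/4}+2$. For $n\le u\le U$ and $z\in\mathbb C^n$, define
$$Z(u,z)=\int_n^u\Phi(rw+z)\,dr,\qquad M(u)=\sup_{\|z\|\le R}|Z(u,z)|.$$

**Step 1: removing the supremum.** We have $Z(u,z)=\sum_x\mu(x)e^{\mathrm iz\cdot x}$, where $x$ ranges over $\{-1,0,1\}^n$ and
$$\mu(x)=3^{-n}\int_n^ue^{\mathrm irw\cdot x}\,dr.$$
Expand the exponential over multi-indices $\ell$. For $\vartheta>0$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}|Z(u,z)|^2&\le\Big(\sum_\ell\frac{|z^\ell|^2}{\vartheta^{|\ell|}\ell!}\Big)\Big(\sum_\ell\frac{\vartheta^{|\ell|}}{\ell!}\Big|\sum_x\mu(x)x^\ell\Big|^2\Big)\\&=e^{\|z\|^2/\vartheta}\sum_{x,x'}\mu(x)\overline{\mu(x')}\,e^{\vartheta x\cdot x'}.\end{aligned}$$
This is the pointwise bound in the space of Bargmann (1961).

Take $\vartheta=n^{-1/4}$, and let $\chi$ be the characteristic function of $w_1$. Taking expectations first and absolute values afterwards, we obtain
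$$\mathbb EM(u)^2\le e^{Cn^{3/4}}\int_n^u\!\!\int_n^u\Big(\frac19\sum_{j,j'\in\{-1,0,1\}}|\chi(jr-j'r')|\Big)^n dr\,dr'.$$

**Step 2: the second moment.** We have $|\chi(t)|\le\min\{1,2/|t|\}$. The term $(0,0)$ equals $1$. The terms $(1,1)$ and $(-1,-1)$ equal $|\chi(r-r')|$. The other six are each at most $2/n$.

The inner sum is therefore always at most $3+12/n$, and it is at most $1+16/n$ when $|r-r'|\ge n$. Hence
$$\mathbb EM(u)^2\le e^{Cn^{3/4}}\big(2nU3^{-n}+U^29^{-n}\big)\le e^{-n^{4/5}}.$$
By Markov's inequality, with probability $1-o(1)$,
$$\int_n^UM(u)\,\frac{du}u\le n^{-2}.\tag{6}$$
Fix $w$ satisfying (6) and the conclusion of Lemma 3.1. The rest of the argument is deterministic.

**Step 3: an arbitrary center.** Replacing $h$ by $-h$ handles negative $t$, so consider $t>0$. By Lemma A.2, the range $1/3\le t\le n/\lambda$ contributes at most $ne^{-n/200}$. If $\lambda/\tau\le n$, nothing remains.

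Otherwise substitute $u=\lambda t$, which ranges over $[n,\lambda/\tau]\subset[n,U]$. Then $tc+h=uw+z(u)$, where
$$z(u)=h+u(c-v^*)/\lambda,\qquad\|z(u)\|\le1+\rho/\tau=R-1.$$
Cauchy's estimate for the derivative of $Z$ in $z$ gives
$$\Big|\frac d{du}Z(u,z(u))-\Phi(uw+z(u))\Big|\le\frac\rho\lambda M(u).$$
Integrate by parts. The boundary terms vanish because $Z(n,\cdot)=0$ and $\kappa(1)=0$. Using $\tau/\lambda\le1/u$ and (6),
$$\Big|\int_n^{\lambda/\tau}\Phi(uw+z(u))\,\kappa(\tau u/\lambda)\,du\Big|\le\frac{3\tau+\rho}\lambda\int_n^{\lambda/\tau}M(u)\,du\le\frac{3+n^{1/4}}{n^2}.$$
Since $dt=du/\lambda$ and $\lambda\ge1$, inequality (5) follows. ∎

### A.4 Proof of Theorem 3.2

Inequality (5) holds in both cases. In the second case it is Lemma A.3. In the first, $1/\tau<1/\varepsilon\le D(v)$, so Lemma A.2 bounds the integral by $2e^{-n/200}/\varepsilon\le1/n$.

For $j=0,1$, Fourier inversion gives
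$$I_j(h):=\frac{2\pi}{3^n\tau}\sum_xe^{\mathrm ih\cdot x}J_j(c\cdot x/\tau)=\int_{\mathbb R}\Phi(tc+h)\kappa_j(\tau t)\,dt.$$
Put $A(h)=\Phi(h)e^{(c\cdot h)^2/(3\|c\|^2)}$. By Lemma A.1, (3) and (5), uniformly for $\|h\|\le1$,
$$I_j(h)=\frac{\sqrt{3\pi}}{\|c\|}\big(A(h)+O(n^{-1/4})\big).$$
Under the design (2), it follows that
$$\mathbb E(c\cdot\Delta)^2=12\tau^2\frac{I_1(0)}{I_0(0)}\le16\tau^2,\qquad\mathbb E\cos(h\cdot\Delta)=\frac{I_0(h)}{I_0(0)}=A(h)+O(n^{-1/4}).$$
The first estimate gives (B1). For a unit $h\perp\mathbf 1$, Lemma A.1 and (3) give $A(h)\le e^{-1/9}<0.895$. This proves (B2) with $\beta=1/10$.

Finally, let $h$ be any unit vector. Then $A(h/\sqrt n)\ge1-1/(3n)$ and $|h\cdot\Delta|/\sqrt n\le1$. Since $t^2\le3(1-\cos t)$ on $[-1,1]$,
$$\mathbb E(h\cdot\Delta)^2\le3n\,\mathbb E\big[1-\cos(h\cdot\Delta/\sqrt n)\big]=O(n^{3/4}),$$
which gives (B3). ∎

### A.5 Proof of Theorem 4.1

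Fix $(c,\rho)$ satisfying (1). We have $c\cdot\Delta=\sigma\cdot y-\tau\,\sigma\cdot g$ and $\rho\ge\varepsilon\ge n\delta$. Hence
$$\mathbb E|c\cdot\Delta|\le\nu\delta+4m\tau\le(\sqrt{2/n}+4n^{-1/5})\rho,$$
which gives (B1). For a unit vector $h$, the bound $(h\cdot\Delta)^2\le m\sum_j(h_{B_j}\cdot x_{B_j})^2$ gives $\mathbb E(h\cdot\Delta)^2\le m$, and hence (B3). It remains to prove (B2). Fix a unit $h\perp\mathbf 1$.

**Step 1: the partition.** Put $N_j=\|c_{B_j}\|$. Call the partition *good* if, for every $j$ and every $e\in\{-1,0,1\}$,
$$\Big|\frac{mN_j^2}{\|c\|^2}-1\Big|\le n^{-1/4},\qquad\int_{1/3\le|t|\le1/\tau}|\Phi_{B_j}(tc+eh)|\,dt\le\frac1n.$$
The variable $mN_j^2/\|c\|^2$ has mean $1$ and variance at most $9m/n$. On the range of integration, Lemma A.2 gives
$$\mathbb E|\Phi_{B_j}(tc+eh)|=\prod_i\Big(1-\frac{1-|\phi(tc_i+eh_i)|}m\Big)\le\exp\Big(-\frac n{200m}\Big).$$
Since $1/\tau\le\exp(\sqrt n)$, Chebyshev's and Markov's inequalities show that the partition is good with probability $1-o(1)$. A good partition has $N_j\ge n^{0.47}$ for all $j$.

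**Step 2: one block.** Condition on a good partition, and put
$$d_j=\|h_{B_j}\|^2-(c_{B_j}\cdot h_{B_j})^2/N_j^2\ge0.$$
Let $f_{j,e}$ be the density of the complex measure $\mathbb E[\exp(\mathrm ie\,h_{B_j}\cdot x_{B_j});\,y_j\in\cdot\,]$. Its Fourier transform is $\Phi_{B_j}(tc+eh)\kappa_0(\tau t)$. Fourier inversion and Lemma A.1 give
$$|f_{j,e}(y)|\le\exp(-e^2d_j/3)\,\varphi_j(y)+Cn^{1/4}/N_j^2,$$
where $\varphi_j$ is the centered normal density with variance $2N_j^2/3$.

Use this bound for $|y|\le n^{0.07}N_j$. Elsewhere use $|f_{j,e}|\le f_{j,0}$. The integral of $f_{j,0}$ over that region is at most $n^{-0.14}$, because $\mathbb Ey_j^2=2N_j^2/3+12\tau^2\le N_j^2$. Moreover, $\varphi_j$ is within $O(n^{-1/4})$ in $L^1$ of the centered normal density $\varphi$ with variance $\nu^2$.

There is therefore a function $r_j\ge0$, not depending on $e$, such that
$$|f_{j,e}|\le\exp(-e^2d_j/3)\,\varphi+r_j,\qquad\int r_j=O(n^{-0.14}).$$

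**Step 3: all blocks.** Fix the internal randomness of $S$, so that $\sigma$ is a function of $y$. Given the partition, the blocks are independent. Thus
$$\begin{aligned}|\mathbb E\exp(\mathrm ih\cdot\Delta)|&=\Big|\int\prod_jf_{j,\sigma_j(y)}(y_j)\,dy\Big|\\&\le\mathbb E_G\exp\Big(-\frac13\sum_jS_j(G)^2d_j\Big)+\prod_j\Big(1+\int r_j\Big)-1.\end{aligned}$$
The last two terms together are $O(mn^{-0.14})=O(n^{-0.09})$. We have $\sum_jd_j\le1$, and $1-\exp(-t/3)\ge t/4$ on $[0,1]$.

Now average over $S$ and over the partition. The vector $S(G)$ is independent of the partition, and $\mathbb E[1_{\rm good}\,d_j]$ does not depend on $j$. Bad partitions contribute a nonnegative amount. Therefore
$$\mathbb E[1-\cos(h\cdot\Delta)]\ge\frac\alpha4\,\mathbb E\Big[1_{\rm good}\sum_jd_j\Big]-O(n^{-0.09}).$$
Finally, $\mathbb E(c_{B_j}\cdot h_{B_j})^2\le(c\cdot h)^2/m^2+9/m$. By (3),
$$\mathbb E\Big[1_{\rm good}\sum_jd_j\Big]\ge1-o(1)-(1+o(1))\frac{(c\cdot h)^2+9m}{\|c\|^2}\ge\frac13-o(1).$$
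Since $\alpha\ge n^{-0.05}/3$, condition (B2) holds with $\beta=\alpha/20$. ∎

### A.6 Proof of Lemma 4.1

Return $0$ if some $|y_j|$ exceeds $m$. For Gaussian input this has probability $o(1)$.

Suppose we hold $4^j$ numbers in $[0,R]$, each a signed sum of inputs, with disjoint nonempty supports. Sort them and take the differences of consecutive disjoint pairs. These $2\cdot4^{j-1}$ differences sum to at most $R$. Hence each of the smallest $4^{j-1}$ is at most $4^{1-j}R$, and we keep these. Starting from the absolute values of $4^l$ inputs, we obtain after $l$ rounds a nonempty signed sum of size at most $m2^{-l(l-1)}$.

Repeat this procedure on the inputs not yet in the support of a final sum, as long as at least $m/2$ of them remain. Add the resulting signed sums. There are at most $m$ of them, and their disjoint supports cover more than $m/2$ inputs. ∎

### A.7 Proof of Proposition 5.1

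Fix the internal randomness of the method.

*Part 1.* There are at most $2^T$ outputs. If $\hat v$ has accuracy $\varepsilon$, then $\|\hat v\|\le2n$. Since $w=\theta v^*$ with $\theta\in[0,1]$, the vector $w$ lies within $\varepsilon\sqrt n$ of the segment $[0,\hat v]$. This neighborhood is covered by at most $3\sqrt n/\varepsilon$ balls of radius $2\varepsilon\sqrt n$. Each has volume at most $(2\sqrt{2\pi e}\,\varepsilon)^n\le(9\varepsilon)^n$.

*Part 2.* Fix $w_2,\dots,w_n$ with sum $W\ge1$. The excluded event has probability $1/(n-1)!$. The values of $w_1$ that produce a given transcript form an interval. If every nonzero query in a run has $|w\cdot\Delta|>\delta$, then changing $w_1$ by at most $\delta$ changes no answer. The corresponding interval has length at least $\delta$, so there are at most $1/\delta$ such intervals.

On each interval the output is constant, whereas
$$\frac{\partial v_1^*}{\partial w_1}=\frac{nW}{(W+w_1)^2}\ge\frac12.$$
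The output can therefore have accuracy $\varepsilon$ only on a subset of length at most $4\varepsilon\sqrt n$. ∎

### A.8 Proof of Theorem 5.1

*Part 1.* Let $\delta=30\sqrt n\,\varepsilon$. We may assume $\delta\le1$, since otherwise a coordinate vector is a solution. Truncate the input $w$ to $\tilde w$, with error at most $\delta/n$ in each coordinate, and simulate the method. On a nonzero query $\Delta$, output $\Delta$ if $|\tilde w\cdot\Delta|\le2\delta$. Otherwise answer with the sign of $\tilde w\cdot\Delta$, which is also the sign of $w\cdot\Delta$.

Any output satisfies $|w\cdot\Delta|\le3\delta$. An output is produced whenever the true run contains a nonzero query with $|w\cdot\Delta|\le\delta$. By Proposition 5.1, this has probability at least $2/3-2/15-o(1)>1/2$.

*Part 2.* We construct a balancing rule. Given $y\in\mathbb R^m$, retain each coordinate $y_j\in[0,1]$ independently with probability $e^{(y_j^2-1)/2}$. For Gaussian input, the retained values are independent and uniform on $[0,1]$. Each coordinate is retained with probability $(2\pi e)^{-1/2}>1/5$.

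Run the given algorithm on the first $\lfloor m/5\rfloor$ retained values, and extend its output by zeros. Return $0$ if too few values are retained or the output is not a solution. This rule has precision $\delta(\lfloor m/5\rfloor)$ and yield at least $(1/2-o(1))/m$. Apply Lemma 3.1 and Theorems 4.1 and 3.1, with $\beta=1/(60m)$. ∎

### A.9 Proof of Theorem 5.2

We pack each column into one number and absorb the carries into the solution, a device also used by Lyubashevsky, Palacio and Segev (2010).

Write $A=[A_1\mid A_2]$, with $A_2$ square. With probability at least $1-1/(q-1)$, the matrix $A_2$ is invertible modulo $q$. Then $H=A_2^{-1}A_1$ is uniform. Represent its entries in $\{0,\dots,q-1\}$, index its rows from $0$, and put
$$w_i=q^{-d}\Big(\sum_{j=0}^{d-1}H_{ji}q^j+\zeta_i\Big),$$
where the $\zeta_i$ are independent and uniform on $[0,1]$. Then $w$ is uniform on $[0,1]^n$. The simulation in Section A.8 reads only polynomially many of its bits.

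Since $90\sqrt n\,n^{-4d}\le q^{-d}$, with probability at least $1/2$ we obtain a nonzero $x\in\{-1,0,1\}^n$ with $|w\cdot x|\le q^{-d}$. The integer $E=\sum_j(Hx)_jq^j$ then satisfies $|E|\le n+1$. For $0\le j\le d$, define
$$z_j=q^{-j}\Big(\sum_{l<j}(Hx)_lq^l-E\Big)=-\sum_{l=j}^{d-1}(Hx)_lq^{l-j}.$$
The second expression shows that $z_j$ is an integer. The first, together with $|(Hx)_l|\le n(q-1)$, gives $|z_j|\le n+1$. Moreover, $(Hx)_j+z_j=qz_{j+1}$ for $j<d$.

Thus $z=(x,z_0,\dots,z_{d-1})$ is nonzero and satisfies $Az\equiv0\pmod q$. Its squared norm is at most $n+d(n+1)^2\le n^4$. ∎
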